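# How Fast Does the EVI Policy Learn a Portfolio?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pearce and Branke proposed the Expected Value of Improvement (EVI) policy as a cheap way to learn which tool in a portfolio is best for each task. We determine the exact exponent with which its expected opportunity cost falls in the sampling budget $N$. We assume known Gaussian noise and correctly specified Gaussian priors that are independent across tools. For a finite set of at least two tasks with positive definite prior covariances, the cost is $N^{-3/4+o(1)}$, although a design fixed in advance achieves $N^{-1+o(1)}$. We then let the tasks fill a cube uniformly, with a common centered prior whose kernel is squared exponential or Matérn with $\nu>2$. In every dimension, EVI attains exactly one quarter of the optimal exponent, and again loses to a fixed design. Multiplying the posterior variance in the criterion by a constant $\lambda$ restores the optimal exponent if and only if $\lambda\ge2$ in the first setting, and if and only if $\lambda\ge4$ in the second. For a single task with at least three tools the threshold is $\lambda=1$, so the defect does not appear in ordinary ranking and selection.

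*Keywords:* Information Collection, Ranking and Selection, Expected Improvement, Gaussian Processes, Convergence Rates

## 1. Introduction

We study an experimenter who must assign a tool to each of many tasks after $N$ noisy trials of (task, tool) pairs. Pearce and Branke (2017) gave three sequential policies for this problem, REVI, NEVI and EVI. The last is the simplest, since it needs only posterior means and variances. They argue that it eventually finds the best tool for every task. In their experiments it is far better than a Latin Hypercube design and slightly worse than the other two policies, which they attribute in part to its neglect of noise.

This suggests a question: does the advantage of EVI over a fixed design last as the budget grows? We show that it does not, and that the size of the loss depends on the set of tasks. Under the assumptions of Section 3, there are three cases.

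1. *One task.* With three or more tools, EVI has the optimal exponent, but would lose it if the variance in its criterion were multiplied by any constant below one.
2. *Finitely many tasks.* With two or more tasks, EVI has exponent $3/4$, while the optimum is $1$. Doubling the variance restores the optimum, and no smaller factor does.
3. *A cube of tasks.* For squared exponential kernels and Matérn kernels with $\nu>2$, EVI has one quarter of the optimal exponent. The factor needed is now four.

The repaired policies ignore noise just as EVI does, and cost the same to compute.

Section 2 reviews earlier work and Section 3 fixes the model. The policies are analyzed in Section 4 and compared in Section 5, and Section 6 concludes. The proofs are in the appendices.

## 2. Related Work

EVI adapts the expected improvement criterion of Jones et al. (1998). For one task and a fixed truth, Ryzhov (2016) derives the limiting allocations of expected improvement, and Qin et al. (2017) show how to improve its posterior convergence rate. Salemi et al. (2019) use a "complete" criterion that includes the uncertainty of the incumbent. Omitting that uncertainty is one cause of the effect found here.

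For many tasks, Pearce and Branke (2018) extend their approach to continuous domains, and Ding et al. (2022) prove consistency of an integrated knowledge gradient. Cakmak et al. (2022) and Du et al. (2022) study exponential rates at a fixed truth. Averaging over the prior gives polynomial rates instead, because near ties dominate. Komiyama et al. (2021) show this for one task with Bernoulli rewards, where the optimal rate is $1/N$.

Hu and Ludkovski (2017) rank response surfaces under the same integrated loss as ours. The closest guarantee we know for a myopic rule is due to Inatsu et al. (2024), who compare one Gaussian process with a known threshold. They bound the expected loss of a randomized straddle rule by $O(\sqrt{\gamma_N/N})$, where $\gamma_N$ is the maximum information gain. For the squared exponential kernel this is exponent $1/2$, whereas we obtain exponent $1$ for inflated EVI. The benchmark exponents in Theorem 4.1 have the form familiar from passive and active classification (Audibert and Tsybakov, 2007; Castro and Nowak, 2008). We prove them for our model only to have a basis for comparison.

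In Bayesian optimization, Wang and de Freitas (2014) and Tran-The et al. (2022) inflate the variance in expected improvement by a factor that grows with the budget. Wang et al. (2025) and Wang et al. (2026) give regret bounds for noisy expected improvement with various incumbents. These are upper bounds for a different objective. We know of no earlier rate for EVI, and no earlier determination of the inflation that is necessary and sufficient.

Our proofs borrow the log-determinant argument of Srinivas et al. (2010) and a low-rank splitting as in Vakili et al. (2021). They also count cells near a level set as in Shekhar and Javidi (2019), and use bump functions as in Bull (2011).

## 3. Problem Definition

There are $A\ge2$ tools and a set of tasks $X$. The performance functions $\theta_1,\dots,\theta_A$ are drawn independently from known Gaussian priors. Sampling $(x,a)$ returns $\theta_a(x)$ plus independent $N(0,\sigma_a^2)$ noise, with $\sigma_a>0$ known. We consider two models.

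**(F)** $X$ consists of $M$ tasks with weights $w(x)>0$. The prior means are arbitrary and the prior covariance matrices are positive definite.

**(C)** $X=[0,1]^D$ and $w\equiv1$. The priors are centered and share a kernel $k$ with $k(x,x)=1$ and arbitrary length scales. The kernel is Matérn with smoothness $\nu>2$, or squared exponential, which we write as $\nu=\infty$.

Model (F) is that of Pearce and Branke (2017), and (C) is a continuum version of their uniform experiment. In (C) we put

$$\rho=\frac{\nu}{2\nu+D-1},$$

with $\rho=1/2$ when $\nu=\infty$.

Let $\mu_a^n(x)$ and $s_a^n(x)$ be the posterior mean and standard deviation after $n$ samples. The *leader* $S^n(x)$ is the tool with the highest posterior mean, with ties broken by index. The expected opportunity cost is

$$\mathrm{OC}_N=\mathbb E\int_X\Big(\max_a\theta_a(x)-\theta_{S^N(x)}(x)\Big)\,dw,$$

where the integral is a weighted sum in (F), and the expectation covers both the prior and the noise. A policy has *exponent* $\alpha$ if $\mathrm{OC}_N=N^{-\alpha+o(1)}$. A *fixed design* chooses all $N$ pairs before seeing any data.

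## 4. Methodologies

We first define a family of policies that contains EVI. We then give benchmarks, followed by the exponents in the two models. The explanations before the theorems are informal.

### 4.1. Inflated Expected Value of Improvement Policy, EVI$_\lambda$

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and define

$$f(z)=\phi(z)-z\Phi(-z),\qquad h(\Delta,\sigma)=\sigma f(\Delta/\sigma),$$

$$\Delta_a^n(x)=\Big|\mu_a^n(x)-\max_{a'\ne a}\mu_{a'}^n(x)\Big|.$$

For a constant $\lambda>0$, the policy $\mathrm{EVI}_\lambda$ samples a pair that maximizes the *index*

$$w(x)\,h\big(\Delta_a^n(x),\sqrt\lambda\,s_a^n(x)\big),$$

with any measurable tie-breaking rule. The original EVI is $\mathrm{EVI}_1$. We start the policy from the prior. An initial design of fixed size would only add a constant to the sample counts in the proofs.

### 4.2. Benchmarks

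If performances are known to accuracy $s$, a fraction of about $s$ of the decisions are wrong, and each costs about $s$. A fixed design needs this accuracy on the whole cube. A sequential policy needs it only near the decision boundary, which has one dimension fewer.

**Theorem 4.1.** *In (F), every policy has $\mathrm{OC}_N\ge N^{-1-o(1)}$, and a fixed design attains exponent $1$. In (C), every policy has $\mathrm{OC}_N\ge N^{-2\rho-o(1)}$, and the best fixed design has exponent $2\nu/(2\nu+D)$, read as $1$ when $\nu=\infty$.*

### 4.3. Finitely Many Tasks

With prior probability of order $N^{-1/2}$, the two best tools on some task differ by less than $N^{-1/2}$. This tie cannot be resolved, so it holds the largest index at a level $I\approx N^{-1/2}$.

Any other pair, with gap $\Delta$ and standard deviation $s$, is abandoned once $\exp(-\Delta^2/(2\lambda s^2))\approx I$. On a second task, both leading tools are abandoned at this point. Their difference has variance $2s^2$, so the wrong one is chosen with probability about $I^{\lambda/2}$.

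With a single task, an abandoned tool is compared with a leader that is known accurately. The error probability is then about $I^{\lambda}$.

**Theorem 4.2.** *In (F), the exponent of $\mathrm{EVI}_\lambda$ is*

$$\min\Big\{1,\frac{2+\lambda}4\Big\}\quad\text{if }M\ge2,\qquad\qquad \min\Big\{1,\frac{1+\lambda}2\Big\}\quad\text{if }M=1\text{ and }A\ge3.$$

### 4.4. A Continuum of Tasks

On a cube, ties are no longer rare, because every decision boundary consists of them. They hold the index at $I\approx N^{-\rho}$, which suggests a cost of $I^{\lambda/2}$ away from the boundary and $I^2$ near it.

The difficulty is that samples inform their neighbors, and for the squared exponential kernel they inform the whole cube. To prove that some region really is neglected, we confine the boundary to one corner and place a small gap at another. We then show that the policy's late samples near the second corner fall exactly on it, which lets us count them to first order.

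**Theorem 4.3.** *In (C), the exponent of $\mathrm{EVI}_\lambda$ is $2\rho\min\{1,\lambda/4\}$.*

## 5. Comparison of the Policies

**Table 1:** Exponents of the expected opportunity cost. Larger is better.

| Tasks | Optimal | Best fixed design | EVI | Smallest optimal $\lambda$ |
|---|---|---|---|---|
| (F), $M=1$, $A\ge3$ | $1$ | $1$ | $1$ | $1$ |
| (F), $M\ge2$ | $1$ | $1$ | $3/4$ | $2$ |
| (C), squared exponential | $1$ | $1$ | $1/4$ | $4$ |
| (C), Matérn, $\nu>2$ | $\frac{2\nu}{2\nu+D-1}$ | $\frac{2\nu}{2\nu+D}$ | $\frac{\nu}{2(2\nu+D-1)}$ | $4$ |

In the last three rows EVI is polynomially worse than the best fixed design. In the last row $\mathrm{EVI}_4$ is polynomially better than every fixed design. For example, with $\nu=5/2$ and $D=2$, the exponents of EVI, the best fixed design and $\mathrm{EVI}_4$ are $5/24$, $5/7$ and $5/6$.

These results do not conflict with the experiments of Pearce and Branke (2017), which used at most 800 samples. Our statements are asymptotic averages over the prior, and the lower bounds come from events that a few hundred replications can easily miss. We report no simulations.

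## 6. Conclusion and Future Work

We found the exact exponent of EVI for finite task sets with positive definite priors, and for the cube under standard smooth kernels. Ties on some tasks draw the budget away from others, where the criterion understates the remaining risk. Doubling the posterior standard deviation in the criterion gives the optimal exponent in all of these settings.

We have not determined the $N^{o(1)}$ factors, or the budget at which a fixed design overtakes EVI. We make no claim about REVI or NEVI. Matérn kernels with $\nu\le2$, and task sets that grow with the budget, remain open.

## Appendix A. Preliminaries

Throughout, $N$ is large, $\ell=\log N$ and $b=\ell^{1/8}$. The positive constants $c,C$ may depend on the model, on $\lambda$ and on fixed auxiliary parameters, but not on $N$. A quantity is *negligible* if it is smaller than every power of $1/N$.

If $(x,a)$ is chosen at time $n$, we call $s=s_a^n(x)$ the *width* and $\Delta=\Delta_a^n(x)$ the *gap* of that sample. A *rival* of $a$ at $x$ is a tool with the highest posterior mean among the others. Let $I_n$ be the largest index at time $n$. Let $R_n(x)=\mathbb E_n\max_a\theta_a(x)-\max_a\mu_a^n(x)$ and $R_n=\int R_n(x)\,dw$. Then $R_n$ is a supermartingale and $\mathrm{OC}_N=\mathbb ER_N$.

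The function $h$ decreases in $\Delta$ and strictly increases in $\sigma$. The standard Mills ratio bounds and the convexity of $f$ give, for $z,\Delta\ge0$,

$$\frac{\phi(z)}{z^2+3}\le f(z)\le\phi(z),\qquad h(\Delta,\sigma)\ge\phi(0)\sigma-\frac\Delta2. \tag{1}$$

In particular, the sample of $\mathrm{EVI}_\lambda$ at time $n$ satisfies $I_n\le Cs\le C$, and

$$I_n\ge e^{-L}\quad\Longrightarrow\quad\Delta\le s\sqrt{2\lambda L+C}. \tag{2}$$

Let $u$ belong to the reproducing kernel Hilbert space (RKHS) of $\theta_a$, with $u(x)=1$. The Cauchy–Schwarz inequality in the RKHS of the posterior gives

$$s_a^n(x)^{-2}\le\|u\|^2+\sigma_a^{-2}\sum u(x^j)^2, \tag{3}$$

where the sum runs over the locations at which tool $a$ has been sampled. Taking $u$ proportional to the prior covariance with $\theta_a(x)$ shows that $s_a^n\ge cN^{-1/2}$ for $n\le N$. If $(x,a)$ has been sampled $j$ times, then

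$$s_a^n(x)^{-2}\ge j/\sigma_a^2,\qquad\text{and in (F)}\qquad s_a^n(x)^{-2}\le j/\sigma_a^2+C. \tag{4}$$

The second bound is (3) with $u$ the indicator of $x$.

In (C) we use the following standard facts.

- Sample paths are $C^2$.
- The Matérn RKHS is the Sobolev space of order $\nu+D/2$, with an equivalent norm (Kanagawa et al., 2018).
- The squared exponential RKHS contains $p(x)k(x,0)$ for every polynomial $p$ (Steinwart et al., 2006).
- Both spaces are therefore dense in $C^1$, so every $C^1$ ball has positive prior probability (van der Vaart and van Zanten, 2008).

Also, $s_a^n(x)$ is the posterior $L^2$ norm of $\theta_a(x)-\mu_a^n(x)$, whose first two derivatives have bounded variance. Hence $s_a^n$ is $C^2$, has Lipschitz constant at most $C$, and has second derivative at least $-C$ along every line.

**Lemma A.1.** *Fix $n$ and $x$, and let $t$ be the leader. For $a\ne t$ put $\bar s_a=\max(s_a,s_t)$ and $V_a=s_a^2+s_t^2$.*

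*(a) $I_n\ge c\,h(\Delta_a,\sqrt\lambda\,\bar s_a)$, and hence $\bar s_a\le C(\Delta_a+I_n)$.*

*(b) If $\mathrm{EVI}_\lambda$ samples a tool at $x$ with width $s$, then every rival $a'$ of that tool has $s_{a'}\le s$.*

*(c) $\max_{a\ne t}h(\Delta_a,\sqrt{V_a})\le R_n(x)\le\sum_{a\ne t}h(\Delta_a,\sqrt{V_a})$.*

*Proof.* Part (a) follows from $\Delta_t\le\Delta_a$ and (1). A rival's gap is at most that of the sampled tool, so a larger variance would give it a larger index. This proves (b). For (c), note that $R_n(x)=\mathbb E_n\max_{a\neq t}(\theta_a-\theta_t)^+$ and $\mathbb E_n(\theta_a-\theta_t)^+=h(\Delta_a,\sqrt{V_a})$. ∎

**Lemma A.2.** *Under any policy there is an event $\mathcal E$, whose complement has negligible probability, on which the following holds for all $n\le N$ and all $a$. We have $|\theta_a-\mu_a^n|\le\ell s_a^n$ everywhere, and $\theta_a$ and $\mu_a^n$ have norm at most $\ell$. The norm is the maximum norm in (F) and the $C^2$ norm in (C).*

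*Proof.* By Fernique's theorem, $\mathbb E\exp(c\|\theta_a\|^2)<\infty$. By Jensen's inequality, the same bound holds for $\mu_a^n=\mathbb E_n\theta_a$. At each fixed $n$ and $x$, the standardized error is standard normal.

Take a union bound at level $\ell/2$ over $n$, $a$ and the tasks, using a grid of mesh $1/N$ in (C). The Lipschitz bounds and $s_a^n\ge cN^{-1/2}$ extend the estimate from the grid to the cube. ∎

The lower bounds need much narrower intervals, valid after conditioning on a near tie.

**Lemma A.3.** *Fix a task $x^*$ and let $\xi=\theta_1(x^*)-\theta_2(x^*)$. Let $Q$ be the law conditional on $\xi=\xi_0$, where $|\xi_0|\le1$. Let $\Gamma$ be a deterministic set of at most $\ell^C$ tasks. Under any policy, with $Q$-probability at least $1-e^{-cb^2}$,*

$$|\theta_a(x)-\mu_a^n(x)|\le b\,s_a^n(x)\qquad\text{for all }a,\ x\in\Gamma,\ n\le N. \tag{5}$$

*Proof.* Consider first any Gaussian prior with bounded variances. Let $\zeta$ be a linear combination of performance values, with posterior mean $\hat\zeta_n$ and variance $v_n>0$. Given the past, the $n$th observation has the form $\alpha_0+\alpha_1\zeta+\alpha_2Z$, with $Z$ standard normal and independent of $\zeta$.

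By Bayes' rule, $W_n=(\hat\zeta_n-\zeta)/v_n$ has increment $\alpha_1Z/\alpha_2$. Given $\zeta$ and the past, this increment is centered normal with variance $v_n^{-1}-v_{n-1}^{-1}$.

The argument for (3), with $u$ the covariance with $\zeta$, gives $v_0/v_N\le CN$. Apply the exponential martingale inequality on each of the $O(\ell)$ dyadic ranges of $1/v_n$. Conditionally on $\zeta$, outside probability $C\ell e^{-b^2/64}$,

$$\frac{|\hat\zeta_n-\zeta|}{\sqrt{v_n}}\le\frac{|\hat\zeta_0-\zeta|}{\sqrt{v_0}}+\frac b4\qquad(n\le N). \tag{6}$$

Use (6) with $\zeta=\xi$ under the original prior. The standardized error of $\xi$ then stays below $b/2$. Conditioning the posterior on $\xi=\xi_0$ therefore moves the mean of $\theta_a(x)$ by at most $bs_a^n(x)/2$, and does not increase its variance.

Now use (6) with $\zeta=\theta_a(x)$ under the Gaussian prior $Q$. The first term on the right is the modulus of a standard normal variable, so it is at most $b/4$ outside probability $2e^{-b^2/32}$. Thus $\theta_a(x)$ stays within $bs_a^n(x)/2$ of its $Q$-posterior mean. A union bound over $a$ and $\Gamma$ finishes the proof. ∎

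**Lemma A.4.** *In (C), fix $2\le\beta<\nu$. Under any policy and for all $0<\eta\le1$, a cube of side $c\eta^{1/\beta}$ receives at most $C\eta^{-2}\log(2/\eta)$ samples of width at least $\eta$. Hence the total number of such samples is at most*

$$C\eta^{-2-D/\beta}\log(2/\eta). \tag{7}$$

*Proof.* The spectral measure of $k$ has a finite moment of order $2\beta$. So on a cube of side $\tau$, $\theta_a$ is a Taylor polynomial of fixed degree plus a remainder of variance at most $C\tau^{2\beta}$.

Let $K$ be the kernel matrix of the $j$ samples of tool $a$ in question. It is dominated by twice the sum of the two corresponding covariance matrices. One of these has bounded rank and bounded entries, and the other has trace at most $Cj\tau^{2\beta}$. Hence

$$cj\eta^2\le\log\det(\mathbf I+\sigma_a^{-2}K)\le C\log(2+j)+Cj\tau^{2\beta}.$$

The first inequality is the chain rule for the determinant, together with the fact that discarding other samples can only increase widths. Take $\tau=c\eta^{1/\beta}$ with $c$ small and solve for $j$. ∎

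**Lemma A.5.** *In (C), fix $n\le N$. Let $Y$ be the set of $y\in[0,1]^{D-1}$ for which the leader is not constant on the segment $[0,1]\times\{y\}$. For $D=1$ there is one segment, counted with measure one. If $|Y|\ge\omega>0$, then $I_n\ge c\sqrt\omega\,N^{-\rho}$, and on $\mathcal E$ also $R_n\ge c\,\omega^2N^{-2\rho}/\ell$.*

*Proof.* We claim that for all $y$ outside a set of measure $\omega/2$, every tool has $s_a^n\ge\underline s:=c\sqrt\omega\,N^{-\rho}$ on the whole segment. For $\nu=\infty$ this follows from $s_a^n\ge cN^{-1/2}$.

Otherwise use (3) with a smooth bump of radius $\tau=N^{-1/(2\nu+D-1)}$. Its squared norm is at most $C\tau^{-2\nu}=CN^{2\rho}$. The number of samples within distance $\tau$ of the segment has integral over $y$ at most $CN\tau^{D-1}=CN^{2\rho}$. Markov's inequality proves the claim.

Each segment indexed by $Y$ contains a point where two tools tie for the lead. On the segments covered by the claim, the index at that point is at least $c\underline s$. On $\mathcal E$, the top two means differ by at most $2\underline s$ within distance $\underline s/\ell$ of that point. Lemma A.1(c) gives $R_n(x)\ge c\underline s$ on that part of the segment, and we integrate. ∎

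## Appendix B. Upper Bounds in Theorems 4.2 and 4.3

**Lemma B.1.** *Let $1\le\kappa\le2$ and $0<q<\min(\lambda/\kappa,2)$. In the notation of Lemma A.1, if $V_a\le\kappa\bar s_a^2$, then*

$$h(\Delta_a,\sqrt{V_a})\le C\,I_n^q\;\mathbb E_n|\theta_a(x)-\theta_t(x)|^{1-q}.$$

*Proof.* Put $z=\Delta_a/\bar s_a$. By (1), the left side is at most $C\bar s_ae^{-z^2/(2\kappa)}$. By (1) and Lemma A.1(a),

$$I_n^q(\Delta_a+\bar s_a)^{1-q}\ge c\,\bar s_a(1+z)^{1-3q}e^{-qz^2/(2\lambda)}\ge c\,\bar s_ae^{-z^2/(2\kappa)}.$$

Finally, $\theta_t-\theta_a$ lies in $[\Delta_a+\bar s_a,\Delta_a+2\bar s_a]$ with posterior probability at least $c$. ∎

Define

$$G=\int\sum_{a<a'}|\theta_a-\theta_{a'}|^{1-q}\,dw,\qquad g(x)=\min_{a\ne a'}|\theta_a(x)-\theta_{a'}(x)|.$$

Since $q<2$, the variable $G$ has a finite moment of some order above one. The choice $\kappa=2$ is always allowed in Lemma B.1. So for $0<q<\min(\lambda/2,2)$, the supermartingale property gives

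$$N\cdot\mathrm{OC}_N\le\sum_{n<N}\mathbb ER_n\le C\,\mathbb E\Big[G\sum_{n<N}I_n^q\Big]. \tag{8}$$

The complement of $\mathcal E$ contributes negligibly, by Hölder's inequality. So do the steps with $\Delta>\ell s$, by (1). By Lemma A.1(b), each remaining sample satisfies

$$g(x)\le3\ell s\qquad\text{and}\qquad I_n\le Cs. \tag{9}$$

**Finitely many tasks.** Take $q<1$, so that $G\le C\ell$ on $\mathcal E$, and let $g_0=\min_xg(x)$. By (4), the $j$th sample of a pair has width at most $C/\sqrt j$. Thus (9) forces $j\le\min(N,C\ell^2/g_0^2)$, and the remaining steps have

$$\sum I_n^q\le C\min(\sqrt N,\ell/g_0)^{2-q}.$$

Since $\mathbb P(g_0\le\tau)\le C\tau$, we obtain

$$\mathbb E\Big[G\sum_{n<N}I_n^q\Big]\le C\ell^2N^{(1-q)/2}. \tag{10}$$

This estimate holds for every $q\in(0,1)$. With (8) it gives $\mathrm{OC}_N\le C\ell^2N^{-(1+q)/2}$ for $q<\min(\lambda/2,1)$. Let $q$ increase to that limit.

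**One task.** Fix $q<\min(\lambda,1)$, and choose $\tau\in(0,1)$ with $q(1+\tau^2)<\lambda$. Call a time $n<N$ *settled* if the leader has $s_t^n\le C_1N^{-1/2}$.

By Lemma A.1(b), every sample has width at least $s_t^n$. By (4), at most $N/2$ times are unsettled when $C_1$ is large. The successive settled times are stopping times, so

$$\lfloor N/2\rfloor\,\mathrm{OC}_N\le\mathbb E\sum_{n\text{ settled}}R_n.$$

Bound $R_n$ by the sum in Lemma A.1(c). Terms with $s_t\le\tau s_a$ are covered by Lemma B.1 with $\kappa=1+\tau^2$, and then by (10).

In each other term, both $s_a$ and $s_t$ are at most $CN^{-1/2}$. The term equals $\mathbb E_n(\theta_a-\theta_t)^+$, and on $\mathcal E$ we have $\theta_a-\theta_t\le C\ell N^{-1/2}$. Differences between tools have bounded prior densities, so these terms have expectation at most $C\ell^2/N$ per step.

Hence $\mathrm{OC}_N\le C\ell^2N^{-(1+q)/2}$. Let $q$ increase to $\min(\lambda,1)$.

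**The cube.** Fix $2\le\beta<\nu$ and put $\rho'=\beta/(2\beta+D-1)$. Samples of width below $N^{-\rho'}$ contribute at most $CN^{1-q\rho'}$ to (8).

Group the other samples by width into dyadic ranges $[\eta,2\eta)$, and partition the cube into cells as in Lemma A.4. By (9) and the Lipschitz bound on $\mathcal E$, a cell with center $y$ can receive a sample from this range only if $g(y)\le\tau:=C\ell\eta^{1/\beta}$.

Given all performances at $x$, a difference between two tools at $y$ is normal with variance $2(1-k(x,y)^2)\ge c|x-y|^2$. Therefore

$$\mathbb E\big[G\,\mathbf 1\{g(y)\le\tau\}\big]\le C\int\min\Big(1,\frac\tau{|x-y|}\Big)dx\le C\ell\tau.$$

There are at most $C\eta^{-D/\beta}$ cells, and each receives at most $C\ell\eta^{-2}$ samples from the range. The range thus contributes at most

$$C\eta^q\cdot\ell\eta^{-2}\cdot\eta^{-D/\beta}\cdot\ell^2\eta^{1/\beta}=C\ell^3\eta^{\,q-1/\rho'}.$$

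Since $q<2\le1/\rho'$, the smallest $\eta$ dominates, and $\mathrm{OC}_N\le C\ell^3N^{-q\rho'}$. Let $\beta\uparrow\nu$ and $q\uparrow\min(\lambda/2,2)$. ∎

## Appendix C. Lower Bounds for Finitely Many Tasks

The next lemma is used in both models.

**Lemma C.1.** *Let $L$ be of order $\ell$, and let $d\ge N^{-o(1)}$. Suppose that at task $x$ and time $N$:*

- *tools 1 and 2 are truly the two best, and differ by at most $(1+o(1))d$;*
- *$s_1,s_2\ge(1-o(1))\,d/\sqrt{2\lambda L}$;*
- *$|\theta_a-\mu_a|\le bs_a+\min(s_1,s_2)$ for every tool $a$.*

*Then $R_N(x)\ge e^{-\lambda L/2}N^{-o(1)}$.*

*Proof.* Let $t$ be the leader and choose $a\in\{1,2\}\setminus\{t\}$. Then $\Delta_a\le\theta_t-\theta_a+Cb\sqrt{V_a}$. If $t\ge3$, then $\theta_t-\theta_a\le0$. Otherwise $V_a\ge(1-o(1))d^2/(\lambda L)$.

In both cases $\Delta_a\le(1+o(1))\sqrt{\lambda LV_a}$, because $b=o(\sqrt L)$. Also $V_a\ge N^{-o(1)}$. Apply Lemma A.1(c) and (1). ∎

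**A near tie.** In (F), fix a task $x^*$. Consider the event that tools 1 and 2 are the two best at $x^*$, that $|\xi|\le N^{-1/2}$, and that (5) holds with $\Gamma=X$. By positive definiteness and Lemma A.3, it has probability at least $cN^{-1/2}$. This remains true after adding either set of conditions used below.

On this event, at any time $n\le N$, let $t$ be the leader at $x^*$ and let $a\in\{1,2\}\setminus\{t\}$. Since $\bar s_a\ge cN^{-1/2}$,

$$\Delta_a\le N^{-1/2}+2b\bar s_a\le Cb\bar s_a.$$

Lemma A.1 and (1) now give two conclusions. First, $R_N\ge N^{-1/2-o(1)}$, so every policy has

$$\mathrm{OC}_N\ge N^{-1-o(1)}. \tag{11}$$

Second, $I_n\ge e^{-L}$ for all $n\le N$, with a deterministic $L=(\tfrac12+o(1))\ell$.

**An abandoned pair.** Now run $\mathrm{EVI}_\lambda$. Suppose that at some task $x$, tool $a$ truly differs from every other tool by at least $d\in[1,2]$. By Lemma A.1(b), (5) and (2), each sample of $(x,a)$ satisfies

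$$d\le\Delta+2bs\le(1+o(1))\sqrt{2\lambda L}\;s.$$

Apply (4) at the last such sample, if there is one, and again at time $N$. This yields

$$s_a^N(x)\ge(1-o(1))\,d/\sqrt{2\lambda L}. \tag{12}$$

**The case $M\ge2$.** At a second task, require that $d=\theta_1-\theta_2\in[1,2]$ and that all other tools are at least $2$ below tool 2. Then (12) holds there for both tools 1 and 2. Lemma C.1 gives $R_N\ge N^{-\lambda/4-o(1)}$, so $\mathrm{OC}_N\ge N^{-1/2-\lambda/4-o(1)}$.

**The case $M=1$, $A\ge3$.** Require that $d=\min(\theta_1,\theta_2)-\theta_3\in[1,2]$ and that any further tools are at least $2$ below tool 3. Then (12) holds for tool 3. If tool 3 is not the final leader, then

$$\Delta_3\le d+N^{-1/2}+2b\sqrt{V_3}\le(1+o(1))\sqrt{2\lambda LV_3},$$

so $R_N\ge N^{-\lambda/2-o(1)}$. If it is the final leader, then $\Delta_1\le2b\sqrt{V_1}$ and $V_1\ge s_3^2$, so $R_N\ge N^{-o(1)}$. Hence $\mathrm{OC}_N\ge N^{-1/2-\lambda/2-o(1)}$.

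Together with (11) and Appendix B, these bounds prove Theorem 4.2. ∎

## Appendix D. Lower Bound for EVI$_\lambda$ on the Cube

We prove that $\mathrm{OC}_N\ge N^{-\lambda\rho/2-o(1)}$. Fix an integer $m\ge D+2$, and put

$$r=N^{-1/(2m)},\qquad\varepsilon=\ell^{-4m},\qquad x^*=(1,0,\dots,0),\qquad\delta=\theta_1-\theta_2.$$

**Step 1: the event.** Define the reference functions

$$\bar\theta_1(x)=x_1(1-x_1)+x_2+\dots+x_D,\qquad\bar\theta_2=0,\qquad\bar\theta_a=-3\quad(a\ge3).$$

Let $\mathcal T$ be the event that every $\theta_a-\bar\theta_a$ and its gradient are bounded by $1/8$, and that

$$\delta(x^*)\in[-2r,-r],\qquad d:=\delta(0)\in[\varepsilon,2\varepsilon].$$

On $\mathcal T$, the tools $a\ge3$ are everywhere at least $2$ below both tools 1 and 2. Moreover,

$$\delta(x)\ge d+\frac{|x|}4\quad(x_1\le\tfrac12),\qquad\quad\delta(x)\ge-2r+\frac{|x-x^*|}4\quad(x_1\ge\tfrac12). \tag{13}$$

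Regress $\theta=(\theta_a)_a$ on the nondegenerate pair $(\delta(0),\delta(x^*))$. The residual is independent of the pair. It is the image of $\theta$ under a continuous linear map that fixes $\bar\theta$, so it lies within $1/16$ of $\bar\theta$ in $C^1$ with positive probability. Hence $\mathcal T$ has conditional probability at least $c\varepsilon$, given any value of $\delta(x^*)$ in $[-2r,-r]$.

Let $\Gamma$ be a grid of mesh at most $\varepsilon^2$, with $O(\varepsilon^{-2D})$ points, containing $0$ and $x^*$. Since $e^{-cb^2}=o(\varepsilon)$, Lemmas A.2 and A.3 show that $\mathcal T$, $\mathcal E$ and (5) hold together with probability at least $cr\varepsilon$. We work on this event from now on. The Lipschitz bounds extend (5) to

$$|\theta_a(x)-\mu_a^n(x)|\le bs_a^n(x)+C\ell\varepsilon^2\qquad(x\in X). \tag{14}$$

**Step 2: the index stays high.** We claim that for all $n\le N$,

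$$I_n\ge N^{-\rho}r^D=:e^{-L}.$$

Suppose not. At each of the corners $0$ and $x^*$, the best tool beats all others by at least $r$. If the best tool $a$ were not the leader there, (5) would give $r\le2b\bar s_a-\Delta_a$. Lemma A.1(a) would then give $I_n\ge rN^{-o(1)}$, a contradiction.

So the best tool leads at both corners. For every other tool $a$,

$$r\le\Delta_a+2b\bar s_a\le Cb(\Delta_a+I_n),$$

whence $\Delta_a\ge cr/b$. It follows that tool 1 leads within distance $r/\ell^2$ of $0$, and tool 2 leads within the same distance of $x^*$. Lemma A.5 with $\omega=(r/(D\ell^2))^{D-1}$ then gives $I_n>N^{-\rho}r^D$. This contradiction proves the claim.

**Step 3: where narrow samples fall.** By Step 2 and (2), every sample has $\Delta\le C\sqrt\ell\,s$. By Lemma A.1(b), the sampled tool therefore truly differs from any rival by at most $3\ell s$.

Consider a sample of tool $a\in\{1,2\}$ at $x$, with $s\le\ell^{-4}$. Its only rival is the other of these two tools, so $|\delta(x)|\le3\ell s$. By (13),

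$$|x|\le12\ell s\qquad\text{or}\qquad|x-x^*|\le12\ell s+8r. \tag{15}$$

**Step 4: very narrow samples near the origin fall exactly on it.** Suppose that the first alternative in (15) holds and that $s\le\varepsilon/b^2$. In particular $s\le\ell^{-12}$. Put $\hat\delta=\mu_1^n-\mu_2^n$. By Lemma A.1(b), (13) and (14),

$$\Delta=\hat\delta(x)\ge(1-o(1))\,d>0, \tag{16}$$

and tool 1 leads at $x$. For $j\ge3$, Lemma A.1(a) gives

$$2\le\Delta_j+2\ell\bar s_j\le C\ell(\Delta_j+s),$$

so $\Delta_j\ge c/\ell$. Hence tools 1 and 2 have the two highest means at all tasks within distance $\sqrt s$ of $x$. Both have gap $|\hat\delta|$ there.

Suppose some coordinate $x_i$ is positive, and let primes denote derivatives in that coordinate. Write $\varsigma=\sqrt\lambda\,s_a^n$ and $z=\hat\delta/\varsigma$. The index $h(\hat\delta,\varsigma)$ is $C^2$ near $x$ and has a local maximum at $x$ along this coordinate. The first and second order conditions are

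$$\phi(z)\varsigma'=\Phi(-z)\hat\delta',\qquad\quad\frac{(\hat\delta'-z\varsigma')^2}{\varsigma}\le\frac{\Phi(-z)}{\phi(z)}\hat\delta''-\varsigma''\le C\ell.$$

The first condition gives $\hat\delta'-z\varsigma'=\hat\delta'f(z)/\phi(z)$. By (1) and $z^2\le C\ell$, the second then gives $|\hat\delta'(x)|\le C\ell^{3/2}\sqrt s$.

Let $y$ be obtained from $x$ by increasing $x_i$ by $\sqrt s$. Taylor's theorem gives $|\hat\delta(y)|\le C\ell^{3/2}s$. Since $I_n\le Cs$, Lemma A.1(a) gives $s_1^n(y),s_2^n(y)\le C\ell^{3/2}s$. On $\mathcal E$ it follows that $\delta(y)\le C\ell^{5/2}s$.

But (13) gives $\delta(y)\ge\sqrt s/4$. Hence $s\ge c\ell^{-5}$, which contradicts $s\le\ell^{-12}$. Therefore $x=0$.

**Step 5: the variance at the origin.** Let $u(x)=(1-x_1)^m$ in the Matérn case, and $u(x)=(1-x_1)^mk(x,0)$ in the squared exponential case. Then $u$ is a fixed element of the RKHS, with $u(0)=1$ and $|u(x)|\le\min(1,|x-x^*|^m)$. By (7) with $\beta=2$, the widths of all samples satisfy $\sum s^{2m}\le C$.

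For $a\in\{1,2\}$, split the sum in (3) into four groups.

1. Samples with $s>\ell^{-4}$ number at most $C\ell^{8m}=C\varepsilon^{-2}$.
2. Samples satisfying the second alternative in (15) contribute at most $\sum(12\ell s+8r)^{2m}\le C\ell^{2m}+CNr^{2m}\le C\ell^{2m}$.
3. Consider samples satisfying the first alternative, with $\varepsilon/b^2<s\le\ell^{-4}$. Those with $s\in[\eta,2\eta)$ lie within distance $24\ell\eta=o(\sqrt\eta)$ of the origin. Apply Lemma A.4 with $\beta=2$ and sum over dyadic $\eta$. There are at most $Cb^4\varepsilon^{-2}\log\ell$ such samples.
4. All remaining samples are at the origin, by Step 4. By (2) and (16), each has $s^{-2}\le(1+o(1))2\lambda L/d^2$. By (4), there are at most $(1+o(1))2\lambda L\sigma_a^2/d^2$ of them.

The first three groups contribute $o(\ell\varepsilon^{-2})$, whereas $L/d^2$ is of order $\ell\varepsilon^{-2}$. Hence (3) gives

$$s_a^N(0)\ge(1-o(1))\,d/\sqrt{2\lambda L}\qquad(a=1,2).$$

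**Step 6: the cost.** By the Lipschitz bounds and (14), the hypotheses of Lemma C.1 hold at every task with $|x|\le\varepsilon^2$. These tasks have measure $N^{-o(1)}$, so $R_N\ge e^{-\lambda L/2}N^{-o(1)}$. Multiplying by the probability $cr\varepsilon$ gives

$$\mathrm{OC}_N\ge N^{-\lambda\rho/2-(2+\lambda D)/(4m)-o(1)}.$$

Since $m$ is arbitrary, the claim follows. Together with Appendix B and the bound $N^{-2\rho-o(1)}$ proved next, this establishes Theorem 4.3. ∎

## Appendix E. Proof of Theorem 4.1

**Arbitrary policies.** The bound in (F) is (11). In (C), consider the event that tool 1 is best by a margin of $1$ on $\{x_1\le1/3\}$, and tool 2 is best by a margin of $1$ on $\{x_1\ge2/3\}$. It has a fixed positive probability.

Let $Y$ be as in Lemma A.5, at time $N$. If this event holds and $|Y|<1/2$, the realized opportunity cost is at least $1/6$. If $|Y|\ge1/2$ and $\mathcal E$ holds, then $R_N\ge cN^{-2\rho}/\ell$. One of these two cases has probability at least $c$, so $\mathrm{OC}_N\ge cN^{-2\rho}/\ell$.

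**A good fixed design.** Always sample a pair of largest posterior variance. This is a fixed design, because the variances do not depend on the observed values.

Let $\eta$ be the largest standard deviation at time $N$. All $N$ samples had width at least $\eta$. Thus $\eta\le CN^{-1/2}$ in (F), by (4). In (C), (7) gives $\eta\le N^{-\beta/(2\beta+D)+o(1)}$ for every $2\le\beta<\nu$.

On $\mathcal E$, the leader is within $2\ell\eta$ of the best tool. Differences between tools have bounded prior densities, so $\mathrm{OC}_N\le C\ell^2\eta^2$, up to a negligible term.

**No better fixed design.** Only the Matérn case remains. Use (3) with bumps of radius $N^{-1/(2\nu+D)}$, and apply Markov's inequality to the number of nearby samples. On at least half of the cube, all tools then have

$$s_a^N(x)^2\ge\gamma:=cN^{-2\nu/(2\nu+D)}.$$

Under a fixed design, the means $\mu_a^N(x)$ are independent centered normal variables. At these tasks their variances are at most $1-\gamma$. By Jensen's inequality,

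$$\mathbb E\max_a\mu_a^N(x)\le\sqrt{1-\gamma}\;\mathbb E\max_a\theta_a(x).$$

Hence $\mathbb ER_N(x)\ge c\gamma$ on half of the cube, which completes the proof. ∎
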